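# Mean-field Langevin dynamics without Langevin noise: Global convergence and implicit entropy regularization of SGD with noisy labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theory of mean-field Langevin dynamics (MFLD) concerns gradient descent with independent Gaussian noise added to every weight. Stochastic gradient descent (SGD) has no such noise. Its randomness comes from examples shared by all neurons, and analyses of MFLD count this randomness as an error. We prove that it can do all the work of the Langevin noise.

We study projected online SGD with batch size one on a two-layer tanh network, with uniform inputs on the sphere and noisy labels. Suppose that the label noise and the weight norm are large. Then, from any initialization without parallel neurons, SGD converges exponentially fast to a small neighborhood of the minimizer of an entropy-regularized risk, at an explicit temperature. The bound is uniform in time, and its finite-width term is $2/N$. The hyperparameters do not depend on the width $N$, and can be taken polynomial in the inverse temperature, accuracy and log-Sobolev constant. In particular, $8/\epsilon$ neurons suffice to come within $\epsilon$ of the best network of any width.

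Noiseless gradient flow can fail in the same setting. So can SGD at the same temperature when its steps are too small, because the neurons then stick together.

## 1 Introduction

Let $F$ be a convex functional on probability measures. The mean-field Langevin dynamics

$$
\mathrm dX_t=-\nabla\frac{\delta F(\mu_t)}{\delta\mu}(X_t)\,\mathrm dt+\sqrt{2\lambda}\,\mathrm dW_t,\qquad \mu_t=\mathrm{Law}(X_t),
\tag{1}
$$

minimizes the sum of $F$ and $\lambda$ times the negative entropy. When $F$ is the risk of a two-layer network, this gives a global guarantee in a regime where features are learned (Mei et al., 2018; Hu et al., 2021). Under a log-Sobolev inequality (LSI) with constant $\alpha$, the convergence is exponential (Nitanda et al., 2022; Chizat, 2022).

**From MFLD to an algorithm.** Building on Chen et al. (2022), Suzuki, Wu and Nitanda (2023) extended this guarantee to the update

$$
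X^i_{k+1}=X^i_k-\eta v^i_k+\sqrt{2\lambda\eta}\,\xi^i_k,\qquad i=1,\dots,N,
\tag{2}
$$

where $v^i_k$ is a stochastic gradient and the $\xi^i_k$ are independent Gaussian vectors. Their bound is the sum of an exponentially decaying term, an $O(1/N)$ term, and errors due to the step size and the gradient variance.

The last term of (2) still separates it from SGD. That term is often motivated as a model of gradient noise, yet the two noises play opposite roles in the proof: $\xi^i_k$ produces convergence, and the noise in $v_k^i$ must be made negligible. There are three obstacles to deleting $\xi^i_k$.

- (i) **Shared noise.** All neurons see the same example and are moved by the same map. Diffusion models of wide SGD are therefore stochastic flows driven by a common noise (Gess et al., 2024), which differ from (1).
- (ii) **Collapse.** Shared noise can draw neurons together (Chen et al., 2023). A wide network then behaves like a narrow one, and convexity in $\mu$ is of no help.
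- (iii) **No conditional entropy.** Suzuki et al. (2023) track the entropy of the neurons given the data sequence. Without $\xi^i_k$, the neurons are a deterministic function of the data and the initialization.

**Earlier work without injected noise.** Chizat and Bach (2018) show that a noiseless infinite-width flow can only converge to a global optimum, under homogeneity and support conditions. Glasgow and Bruna (2026) and Guillin et al. (2026) compare finite networks with the noiseless mean-field limit uniformly in time. The general theory of SGD with label noise is local: near a set of minimizers, the iterates drift toward flatter ones (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). In a quadratically parameterized model, HaoChen et al. (2021) prove that label noise and Langevin noise have different implicit biases. These results leave the following question open.

> *Can the gradient noise of SGD, shared by all neurons, create the entropic regularization of MFLD and give its global guarantee at finite width?*

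| Method | Noise added to weights | Width | Initialization | Conclusion |
|---|---|---|---|---|
| Gradient flow (Chizat and Bach, 2018) | none | $N\to\infty$ | support condition | optimal if convergent |
| SGD-MFLD (Suzuki et al., 2023) | $Nd$ Gaussians per step | $O_\alpha(1/\epsilon)$ | finite free energy | global, with a rate |
| MFLD (Nitanda, 2024; Nitanda et al., 2025) | $Nd$ Gaussians per step | $O(1/\epsilon)$ | finite free energy | global, with a rate |
| Label-noise SGD (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022) | none | fixed | near minimizers | local drift |
| **Label-noise SGD (this paper)** | none | $8/\epsilon$ | no parallel neurons | global, with a rate |

*Table 1: Guarantees at accuracy $\epsilon$. The rows make different assumptions on the model and the data. Ours are in Sections 2 and 3.*

### 1.1 Our Contributions

We answer the question affirmatively for tanh networks whose weights have a large fixed norm $R$.

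- **SGD finds the MFLD optimum** (Theorem 3). With step size $\eta$ and label noise of size $\sigma$, the temperature is $\lambda=c_d\eta\sigma^2/R$. The predictor and the empirical distribution of the neurons approach those of the entropy-regularized minimizer, at all late times and for all large widths. This yields global risk minimization with $8/\epsilon$ neurons (Corollary 1).
- **Large steps prevent collapse** (Theorem 1). Nearby neurons separate exponentially fast, whatever the rest of the network does. Separated neurons respond to almost disjoint sets of examples, so their noises are almost independent.
- **Both ingredients are needed** (Section 4.3). Gradient flow can be trapped at every width. SGD with small steps can stay collapsed forever, even though each neuron has the correct temperature.

The result has a restricted scope. The inputs are uniform on the sphere, the network has no biases, and its outer weights are fixed. The label noise must exceed the signal by a factor polynomial in $1/\alpha$, which in the worst case is exponential in $1/\lambda$. A requirement of this kind is already implicit in (2). At the step size $\eta\lesssim\alpha\epsilon$ of Suzuki et al. (2023), the injected noise exceeds the gradient step by a factor of order at least $\sqrt{\lambda/(\alpha\epsilon)}$.

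Several ideas come from earlier work. That common noise with a short correlation length acts like independent diffusion is known in fluid dynamics (Galeati, 2020; Flandoli and Luo, 2021). There the noise is prescribed and divergence-free, and the time horizon is finite. The noise of SGD is a gradient field, which is why collapse becomes an issue. Powers of the two-point distance were used as Lyapunov functions by Baxendale and Stroock (1988). Kong and Tao (2020) showed that large steps on a fine-scale landscape can imitate thermal noise for a single particle. Our Lemma 3 is the leave-one-out argument of Chen et al. (2022), in the form given by Nitanda et al. (2025).

## 2 Problem Setting

Let $d\ge4$, let $\mathbb S$ be the unit sphere of $\mathbb R^d$, and let $u$ be its uniform probability measure. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(u)$, and $|\cdot|$ for the Euclidean norm. For functions on spheres, $\nabla$ and $\Delta$ are the spherical gradient and Laplacian. Put $\Pi v=v/|v|$ and $P_\theta=I-\theta\theta^\top$. The sine of the angle between $\theta,\theta'\in\mathbb S$ is $|\theta\wedge\theta'|$. For $z\sim u$, the variable $\theta\cdot z$ has density $\kappa_d(1-t^2)^{(d-3)/2}$, which defines $\kappa_d$.

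The examples $(z_k,y_k)$ are i.i.d. with $z_k\sim u$. The regression function and the risk are

$$
f^\circ(z)=\mathbb E[y\mid z],\qquad \mathcal R(f)=\tfrac12\|f-f^\circ\|^2 .
$$

### 2.1 Two Sources of Label Noise

*Example 1 (Label-noise SGD).* A bounded label $y^\circ$ is replaced by $y=y^\circ\pm\sigma$, with a fresh fair sign. This is the algorithm of Blanc et al. (2020). It uses one random bit per step and does not change $f^\circ$.

*Example 2 (Noisy binary labels).* The label is $y\in\{-\sigma,\sigma\}$, with $\mathbb P(y=\sigma\mid z)=\frac12(1+f^\circ(z)/\sigma)$. Up to scaling, this is binary classification with a weak signal. Here the algorithm adds no randomness at all.

### 2.2 The Algorithm and Its Temperature

The network is $f_k(z)=\frac1N\sum_{i=1}^N\tanh(w^i_k\cdot z)$, with $|w^i_k|=R$. Let $\varphi=\tanh'=\operatorname{sech}^2$. Projected SGD on the squared loss, with the usual mean-field scaling of the step size, is

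$$
w^i_{k+1}=R\,\Pi\Big(w^i_k+\eta\,\big(y_k-f_k(z_k)\big)\,\varphi(w^i_k\cdot z_k)\,z_k\Big).
\tag{3}
$$

We write $\theta^i_k=w^i_k/R$, $\mu_k=\frac1N\sum_i\delta_{\theta^i_k}$ and $h_\theta(z)=\tanh(R\,\theta\cdot z)$. Three derived parameters describe the dynamics:

$$
a=\frac{\eta\sigma}{R},\qquad \gamma=\frac{\eta}{R^2},\qquad \lambda=c_d\frac{\eta\sigma^2}{R},\qquad\text{where } c_d=\frac{2\kappa_d}{3(d-1)} .
\tag{4}
$$

A neuron responds mainly to inputs within distance about $1/R$ of its equator. Its direction then jumps by about $a$. Lemma 1 shows that the mean and covariance of one update nearly match an Euler step of (1) with time step $\gamma$ and temperature $\lambda$.

For large $R$, the neuron $h_\theta$ is close to $s_\theta(z)=\operatorname{sign}(\theta\cdot z)$. For a probability measure $\mu$ on $\mathbb S$, define

$$
f_\mu=\int s_\theta\,\mathrm d\mu(\theta),\qquad F(\mu)=\mathcal R(f_\mu),\qquad \mathscr F(\mu)=F(\mu)+\lambda\,\mathrm{KL}(\mu\,|\,u).
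\tag{5}
$$

No entropy term appears in the algorithm. We will show that (3) nevertheless approaches the minimizer of $\mathscr F$.

## 3 Main Assumptions and Theoretical Tools

**Assumption 1.** The function $f^\circ$ is $L$-Lipschitz. For some $A\ge1$ and $\sigma\ge4A$, we have $|f^\circ|\le A$, and $\big||y|-\sigma\big|\le A$ almost surely.

**Assumption 2.** The initialization is deterministic, and $\omega_0:=\min_{i\ne j}|\theta^i_0\wedge\theta^j_0|$ is positive. If $N=1$, we put $\omega_0=1$.

Assumption 1 covers both examples. Some separation as in Assumption 2 is necessary, since equal neurons remain equal under (3).

We take $\lambda\le1$ throughout. Unless stated otherwise, $C$ denotes a constant that depends only on $(d,A,L)$ and may change from line to line.

### 3.1 Proximal Gibbs Measures and the Log-Sobolev Inequality

The first variation of $F$ and the associated proximal Gibbs measure are

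$$
V_\mu(\theta)=\langle f_\mu-f^\circ,s_\theta\rangle,\qquad p_\mu\propto e^{-V_\mu/\lambda}\,u .
$$

The functional $\mathscr F$ is strictly convex and weakly lower semicontinuous, so it has a unique minimizer $\mu^*$. Perturbing $\mu^*$ toward any $\nu$ shows that $\mu^*$ also minimizes $\nu\mapsto\int V_{\mu^*}\mathrm d\nu+\lambda\mathrm{KL}(\nu|u)$. Hence $\mu^*=p_{\mu^*}$.

Let $\alpha\in(0,1]$ be any constant such that, for all $\mu$ and $\nu$,

$$
\mathrm{KL}(\nu\,|\,p_\mu)\le\frac1{2\alpha}\int\Big|\nabla\log\frac{\mathrm d\nu}{\mathrm dp_\mu}\Big|^2\mathrm d\nu .
\tag{6}
$$

**Verification of LSI.** By the Bakry–Émery criterion, $u$ satisfies the LSI with constant $d-2$. By the Holley–Stroock principle, tilting a measure by $e^{-U}$ multiplies its LSI constant by at least $e^{-\operatorname{osc}U}$. See Bakry et al. (2014, Chapter 5) for both facts. Since $|V_\mu|\le2A$, the choice $\alpha=e^{-4A/\lambda}$ is always valid.

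### 3.2 Separation of Neurons

Let $\omega^{ij}_k=|\theta^i_k\wedge\theta^j_k|$. The correlation between the noises of two neurons is at most of order $1/(R\omega^{ij}_k)$. The next theorem keeps it small at all late times.

**Theorem 1.** *There are a universal constant $p\in(0,\frac12]$ and a constant $C_1=C_1(d)$ with the following property. Suppose that Assumptions 1 and 2 hold, $a\le\frac14$ and $\eta\sigma\ge C_1$. Let $k_0=\lceil C_1R\log(1/\omega_0)\rceil$. Then, for all $i\ne j$ and $k\ge k_0$,*

$$
\mathbb E\big[(R\,\omega^{ij}_k)^{-p}\big]\le C_1(\eta\sigma)^{-p}.
$$

The proof is in Appendix A. An input near the equators of two close neurons stretches their distance by a factor of order $\eta\sigma$, and these events outweigh all contractions. The residual enters only through its magnitude, so the estimate does not depend on $N$.

## 4 Main Result: Convergence Analysis

### 4.1 A Free Energy for Shared Noise

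The joint law of the neurons may be singular, and its many small correlations add up as $N$ grows. We therefore observe only $M\le N$ neurons, and only at a resolution $\tau\in(0,1]$. Both parameters belong to the proof and do not affect the algorithm.

Relabel the neurons by a uniformly random permutation at time zero. They become exchangeable, while $f_k$ and $\mu_k$ are unchanged. Define

$$
G(\theta,x)=Z_\tau^{-1}\Big(1+\frac{|\theta-x|^2}{\tau^2}\Big)^{-d},\qquad K(\Theta,x)=\prod_{i=1}^MG(\theta^i,x^i),
$$

where $Z_\tau$ makes $G(\theta,\cdot)$ a probability density with respect to $u$. Given the network at time $k$, draw $X_k\in\mathbb S^M$ from $K(\Theta_k,\cdot)$, where $\Theta_k=(\theta^1_k,\dots,\theta^M_k)$. The density of $X_k$ with respect to $u^{\otimes M}$ is $\rho_k=\mathbb E K(\Theta_k,\cdot)$.

For $x\in\mathbb S^M$, let $f_x=\frac1M\sum_is_{x^i}$ and $H(x)=M\mathcal R(f_x)$. Set

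$$
\mathscr F^M(\rho)=\int H\rho+\lambda\int\rho\log\rho,\qquad \mathcal G_k=\frac1M\mathscr F^M(\rho_k)-\mathscr F(\mu^*).
$$

**Theorem 2.** *Under Assumptions 1 and 2, there is $C_2=C_2(d,A,L)$ with the following property. If $\eta\sigma\ge C_2$, $\tau\le\lambda^2/C_2$ and $\sigma\ge C_2M/\tau$, then for all $k\ge k_0$,*

$$
\mathcal G_{k+1}-\frac2M\le\Big(1-\frac{\lambda\alpha\gamma}2\Big)\Big(\mathcal G_k-\frac2M\Big)+C_2\gamma\,\Upsilon,
$$

*where*

$$
\Upsilon=\frac{\mathbf 1_{\{M<N\}}}{M}+\frac{\sqrt\tau}{\lambda}+\frac{M^3}{\tau^4}\Big(\frac1\sigma+\frac1{(\eta\sigma)^p}\Big).
$$

The proof is in Appendix B. The first term of $\Upsilon$ is the cost of observing a subnetwork, and the second is the cost of smoothing. The third accounts for the size of the jumps and for the correlations between neurons. The contraction comes entirely from the gradient noise.

### 4.2 Global Convergence of SGD

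**Theorem 3.** *There are a universal constant $q$ and a constant $C_0=C_0(d,A,L)$ with the following property. Let Assumptions 1 and 2 hold, let $\delta\in(0,1]$, and put $Q=C_0/(\lambda\alpha\delta)$. Suppose that*

$$
\sigma\ge Q^q\qquad\text{and}\qquad\eta\sigma\ge Q^q .
\tag{7}
$$

*For any width $N\ge1$ and any $k\ge k_0$, let*

$$
\mathcal E_k=C_0\log Q\cdot\exp\Big(-\frac{\lambda\alpha\gamma\,(k-k_0)}2\Big)+\frac2N+\delta .
$$

*Then the iterates of (3) satisfy*

$$
\mathbb E\,\mathcal R(f_k)\le\mathscr F(\mu^*)+\mathcal E_k,\qquad \mathbb E\|f_k-f_{\mu^*}\|^2\le2\mathcal E_k .
\tag{8}
$$

*Moreover, for every $1$-Lipschitz function $g:\mathbb S\to[-1,1]$,*

$$
\mathbb E\Big(\int g\,\mathrm d\mu_k-\int g\,\mathrm d\mu^*\Big)^2\le\frac{5\,\mathcal E_k}{\lambda}.
\tag{9}
$$

The proof is in Appendix C. The bound has the same form as that of Suzuki et al. (2023) for (2). Any temperature $\lambda\in(0,1]$ can be realized: take $\eta=1$, $\sigma\ge Q^q$ and $R=c_d\sigma^2/\lambda$.

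Inequality (9) concerns the empirical distribution in a single run. Although all neurons see the same data, they spread out according to the deterministic Gibbs measure $\mu^*$. In this sense the implicit regularizer of SGD is the entropy.

Let $\mathcal R^*$ be the infimum of the risk over all networks $\frac1n\sum_{i=1}^n\tanh(w^i\cdot z)$, with any width $n$ and any weights $w^i\in\mathbb R^d$.

**Corollary 1.** *Consider Example 1 with $|y^\circ|\le A$ and $f^\circ$ $L$-Lipschitz. For each $\epsilon\in(0,\frac12)$, there are $\sigma$ and $R$ such that SGD with $\eta=1$ satisfies*

$$
\mathbb E\,\mathcal R(f_k)\le\mathcal R^*+\epsilon
$$

*for every $N\ge8/\epsilon$, every initialization satisfying Assumption 2, and every $k\ge k_\epsilon(1+\log(1/\omega_0))$. The temperature is $\lambda\asymp\epsilon/\log(1/\epsilon)$. The numbers $\sigma$, $R$ and $k_\epsilon$ do not depend on $N$ and are polynomial in $1/(\alpha\epsilon)$.*

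Thus, in fixed dimension, the number of steps is polynomial in $1/(\alpha\epsilon)$, as it is for (2). Our exponent is much larger, and we have not tried to optimize it.

### 4.3 Failure without Noise and with Small Steps

The first result shows that Corollary 1 does not follow from a benign landscape.

**Proposition 1.** *For each $d\ge4$, there is a polynomial $f^\circ$ with the following property. For all large $R$, all $N$ and all $t$, projected gradient flow on $\mathcal R$ from i.i.d. uniform directions satisfies $\mathbb E\,\mathcal R(f_t)\ge\mathcal R^*+1$.*

The second shows that the correct one-neuron temperature is not enough.

**Theorem 4.** *Let $d=4$, and let $y=\pm\sigma$ be a fair sign independent of $z$, so that $f^\circ=0$ and $\mathscr F(\mu^*)=0$. There is a universal constant $C_3$ with the following property. If $\eta\sigma\le1/C_3$ and $\lambda R\ge C_3$, then there is $r>0$, independent of $N$, such that*

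$$
\max_{i,j}|\theta^i_0-\theta^j_0|\le r\quad\Longrightarrow\quad\mathbb E\,\mathcal R(f_k)\ge\tfrac14\ \text{ for all }k .
$$

Here $\sigma$ and $R$ may be arbitrarily large at a fixed $\lambda$. Hence the second condition in (7) cannot be dropped from Theorem 3. Both results are proved in Appendix D.

## 5 Conclusion

For steep tanh networks with noisy labels, the shared noise of SGD gives the equilibrium and the global guarantee of mean-field Langevin dynamics. Steep neurons respond to different examples, and large steps keep them far enough apart for this to remain true.

We do not know whether a fixed level of label noise suffices for arbitrary accuracy. For anisotropic inputs the noise covariance depends on the neuron's direction, and our free energy no longer applies. Finally, the contraction rate behind Theorem 4 changes sign at $d=5$, so small steps may suffice when $d\ge6$.

---

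# Appendix

In terms of directions, the update (3) reads

$$
\theta^i_{k+1}=\Pi(\theta^i_k+U^i_k),\qquad U^i_k=\zeta_k\,\varphi(R\,\theta^i_k\cdot z_k)\,z_k,\qquad\zeta_k=\frac{\eta}{R}\big(y_k-f_k(z_k)\big).
\tag{10}
$$

Assumption 1 and $|f_k|\le1$ give, almost surely,

$$
a/2\le|\zeta_k|\le2a,\qquad\zeta_k^2=a^2\big(1+O(1/\sigma)\big).
\tag{11}
$$

We write $\mathbb E_k$ for expectation given the past before the example $(z_k,y_k)$, and often drop the time index. We use $e^{-2|t|}\le\varphi(t)\le4e^{-2|t|}$ and $(\log\varphi)'=-2\tanh$. Two orthonormal coordinates $(t_1,t_2)$ of $z\sim u$ have the density

$$
\frac{d-2}{2\pi}\,(1-t_1^2-t_2^2)^{(d-4)/2}
\tag{12}
$$

on the unit disc.

## A Proof of Theorem 1

Condition on the past and fix two neurons $\theta^1,\theta^2$ with $\omega=|\theta^1\wedge\theta^2|>0$. Let $\omega'$ be the value after one step, and put $W=\omega/\omega'$. Choose coordinates in which

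$$
\theta^1=e_1,\qquad\theta^2=\pm\sqrt{1-\omega^2}\,e_1+\omega e_2,\qquad z=t_1e_1+t_2e_2+z_\perp .
$$

Call the pair *acute* if $\theta^1\cdot\theta^2\ge0$ and *obtuse* otherwise. Let $\varphi_i=\varphi(R\,\theta^i\cdot z)$, and define

$$
\Lambda=\begin{cases}(a/\omega)\min\{1,R\omega\}&\text{(acute)},\\ a/\omega&\text{(obtuse)},\end{cases}\qquad \nu=\min\Big\{1,\frac{\sqrt d\,\log(2+\Lambda)}R\Big\}.
$$

We assume $aR=\eta\sigma\ge\Lambda_0$, where $\Lambda_0=\Lambda_0(d)\ge\max\{e^8,16\sqrt d\}$ is chosen below. In particular $R\ge\Lambda_0$. All constants in Steps 1–3 are universal.

**Step 1: A deterministic bound.** Put $b=\zeta(\varphi_2\theta^1-\varphi_1\theta^2)$ and $S=|b|/\omega$. Then

$$
(\theta^1+U^1)\wedge(\theta^2+U^2)=\theta^1\wedge\theta^2+b\wedge z .
$$

By the triangle inequality, this has norm at least $\omega-|b|$. Its component $b\wedge z_\perp$ is orthogonal to the rest, so the norm is also at least $|b||z_\perp|$. Since $|\theta^i+U^i|\le1+2a\varphi_i\le\frac32$,

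$$
W\le\frac{(1+2a\varphi_1)(1+2a\varphi_2)}{\max\{1-S,\ S|z_\perp|\}}\le\frac5{|z_\perp|}.
\tag{13}
$$

In particular $\omega'>0$ almost surely.

**Step 2: Contractions.** We claim that $S\le10\Lambda(\varphi_1+\varphi_2)$. For an obtuse pair this follows from (11). For an acute pair, $|\theta^1-\theta^2|\le\sqrt2\,\omega$, and $\log\varphi$ is $2$-Lipschitz. Therefore

$$
|\varphi_2\theta^1-\varphi_1\theta^2|\le|\varphi_1-\varphi_2|+\varphi_1|\theta^1-\theta^2|\le5(\varphi_1+\varphi_2)\min\{1,R\omega\},
$$

which proves the claim.

Let $m=(1+\Lambda)(\varphi_1+\varphi_2)$. Use the first bound in (13) when $m\le\frac1{20}$, and the second otherwise. This gives

$$
(W^{1/2}-1)_+\le C|z_\perp|^{-1/2}\min\{1,m\}.
$$

By (12), the measure $|z_\perp|^{-1/2}u(\mathrm dz)$ has mass at most $4/3$. Integrating out one coordinate shows that, under this measure, each $\theta^i\cdot z$ has density at most $C\sqrt d$. Also,

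$$
\int_{\mathbb R}\min\{1,(1+\Lambda)\varphi(Rt)\}\,\mathrm dt\le\frac{C\log(2+\Lambda)}R .
$$

For $p\le\frac12$, concavity gives $W^p-1\le2p(W^{1/2}-1)$. Hence, for a universal $C_*$,

$$
\mathbb E_k(W^p-1)_+\le C_*\,p\,\nu .
\tag{14}
$$

**Step 3: Expansions.** Suppose that $\Lambda\ge\Lambda_0$. Then $\ell=\min\{\frac14\log\Lambda,\ R/(8\sqrt d)\}$ is at least $2$. Consider the event

$$
\mathcal A=\big\{1\le Rt_1\le\ell,\ \ \tfrac14\le\sqrt d\,t_2\le\tfrac12\big\}.
$$

On $\mathcal A$ we have $t_1^2+t_2^2\le1/d$, where the density (12) is at least a universal multiple of $d$. So $\mathbb P(\mathcal A)\ge c_*\nu$ for a universal $c_*>0$. On $\mathcal A$ we also have $|z_\perp|\ge\frac12$ and $\varphi_1\ge e^{-2\ell}\ge\Lambda^{-1/2}$.

For an obtuse pair, $|\varphi_2\theta^1-\varphi_1\theta^2|\ge\varphi_1$. For an acute pair, on $\mathcal A$,

$$
\theta^2\cdot z-t_1\ge\omega t_2-\omega^2t_1\ge\frac{\omega}{8\sqrt d}.
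$$

Since $(\log\varphi)'\le-1$ on $[1,\infty)$, it follows that

$$
|\varphi_2\theta^1-\varphi_1\theta^2|\ge\varphi_1-\varphi_2\ge\varphi_1\big(1-e^{-R\omega/(8\sqrt d)}\big)\ge\frac{\varphi_1\min\{1,R\omega\}}{16\sqrt d}.
$$

In both cases $S\ge\Lambda^{1/2}/(32\sqrt d)$ on $\mathcal A$. By (13), $W\le144\sqrt{d/\Lambda}$ there.

**Step 4: The drift inequality.** Fix $p=\min\{\frac12,\ c_*/(4C_*)\}$. Then choose $\Lambda_0$ so large that $(144\sqrt{d/\Lambda_0})^p\le\frac12$.

If $\Lambda\ge\Lambda_0$, then (14) and Step 3 give

$$
\mathbb E_kW^p\le1+C_*p\nu-\frac{c_*\nu}2\le1-\frac{c_*}{4R}.
$$

If $\Lambda<\Lambda_0$, then (14) gives $\mathbb E_kW^p\le1+C(d)/R$. In this case $\omega>a/\Lambda_0$, because $\Lambda\ge\min\{a/\omega,aR\}$ and $aR\ge\Lambda_0$.

In every state, therefore,

$$
\mathbb E_k(\omega')^{-p}\le\Big(1-\frac{c_*}{4R}\Big)\omega^{-p}+\frac{C(d)}R\,a^{-p}.
$$

Iterating yields $\mathbb E(\omega^{ij}_k)^{-p}\le e^{-c_*k/(4R)}\omega_0^{-p}+C(d)a^{-p}$. For large $C_1$ and $k\ge k_0$, the first term is at most $1\le a^{-p}$. Multiplying by $R^{-p}$ and using $aR=\eta\sigma$ completes the proof. ∎

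## B Proof of Theorem 2

By (4), $a=\lambda/(c_d\sigma)$, $R=\eta\sigma/a$ and $\gamma=a/(\sigma R)$. For large $C_2$, the hypotheses therefore imply

$$
a\le\frac{\tau}{4M},\qquad R\ge\sigma\ge\frac1\tau,\qquad\gamma\le\frac1\sigma ,
\tag{15}
$$

and Theorem 1 applies. Fix $k\ge k_0$ and put $\varepsilon=\sigma^{-1}+(\eta\sigma)^{-p}$. We use the operators $B_R$ and $B_\infty$ and the lemmas of Appendix E. The drift of neuron $i$ is

$$
\beta^i=B_R(f^\circ-f_k)(\theta^i_k),\qquad|\beta^i|\le C .
$$

The kernel $G$ satisfies

$$
\int|x-\theta|\,G(\theta,x)\,u(\mathrm dx)\le C\tau,\qquad|\log G|\le C\log(2/\tau).
\tag{16}
$$

Both bounds follow by integration in polar coordinates, which gives $Z_\tau\asymp\tau^{d-1}$. Moreover, for $j=1,2,3$, the $j$-th derivative of $v\mapsto\log G(\Pi v,x)$ is at most $C\tau^{-j}$ on $\{|v|\ge\frac12\}$. This holds because $\Pi$ and $\log(1+|\cdot|^2)$ have bounded derivatives of these orders on the relevant domains.

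### B.1 Evolution of the Smoothed Law

Fix $x$ and let $\bar K(v)=\prod_iG(\Pi v^i,x^i)$. By (10), $K(\Theta_{k+1},x)=\bar K(\Theta_k+U)$. By (11) and (15), $\sum_{i\le M}|U^i|\le\tau/2$. Hence $\bar K\le CK$ on the segment from $\Theta_k$ to $\Theta_k+U$, where $K=K(\Theta_k,x)$. Taylor's formula gives

$$
K(\Theta_{k+1},x)-K=\sum_i\nabla_i\bar K\cdot U^i+\frac12\sum_{i,j}\nabla^2_{ij}\bar K[U^i,U^j]+O\Big(K\tau^{-3}\Big(\sum_i|U^i|\Big)^3\Big),
$$

with $|\nabla_i\bar K|\le CK/\tau$ and $|\nabla^2_{ij}\bar K|\le CK/\tau^2$.

The function $\bar K$ is homogeneous of degree zero in each variable. So $\nabla_i\bar K$ is the spherical gradient, and $\operatorname{tr}(P_{\theta^i}\nabla^2_{ii}\bar K)$ is the spherical Laplacian in $\theta^i$. The latter equals the Laplacian in $x^i$, since $G$ depends only on $\theta\cdot x$.

Take $\mathbb E_k$ and apply Lemma 1, using $(\sum_i|U^i|)^3\le M^2\sum_i|U^i|^3$. We obtain

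$$
\begin{aligned}
&\Big|\mathbb E_kK(\Theta_{k+1},x)-K-\gamma\sum_i\beta^i\cdot\nabla_{\theta^i}K-\gamma\lambda\Delta_xK\Big|\\
&\qquad\le C\gamma K\Big(\frac{M}{\tau^2\sigma}+\frac{M^3a}{\tau^3}+\frac1{\tau^2}\sum_{i\ne j}\min\Big\{1,\frac1{R\omega^{ij}_k}\Big\}\Big).
\end{aligned}
$$

Now take the full expectation. Use $\int K\,\mathrm du^{\otimes M}=1$, the inequality $\min\{1,t\}\le t^p$, and Theorem 1. This gives

$$
\rho_{k+1}-\rho_k=\gamma\Big(\mathbb E\sum_i\beta^i\cdot\nabla_{\theta^i}K(\Theta_k,\cdot)+\lambda\Delta\rho_k+r_k\Big),\qquad\|r_k\|_{L^1}\le\frac{CM^3\varepsilon}{\tau^3}.
\tag{17}
$$

If we instead bound each minimum by $1$ and use $Ma\le\tau$, we obtain the pointwise estimate

$$
|\rho_{k+1}/\rho_k-1|\le C\gamma M^2/\tau^2 .
\tag{18}
$$

### B.2 Decrease of the Free Energy

Let $\psi=H+\lambda\log\rho_k$. By Lemma 2 and (16), $\psi$ is Lipschitz and

$$
\|\psi\|_\infty\le CM\log(2/\tau)\le CM/\tau .
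\tag{19}
$$

Write $X=X_k$, $I_i=\mathbb E|\nabla_i\psi(X)|^2$ and $I=\sum_iI_i$. We start from the identity

$$
\mathscr F^M(\rho_{k+1})-\mathscr F^M(\rho_k)=\int\psi\,(\rho_{k+1}-\rho_k)+\lambda\,\mathrm{KL}(\rho_{k+1}\,|\,\rho_k).
$$

Since $\mathrm{KL}\le\chi^2$, (18) bounds the last term by $C\gamma^2M^4\tau^{-4}\le C\gamma M^4\tau^{-4}\varepsilon$. By (17) and (19), the contribution of $r_k$ obeys the same bound.

For the Laplacian in (17), integration by parts gives

$$
\lambda\int\psi\,\Delta\rho_k=-\mathbb E\big[\nabla\psi\cdot(\nabla\psi-\nabla H)\big](X).
$$

For the drift, let $\Omega^i=\beta^i\theta^{i\top}-\theta^i\beta^{i\top}$. This matrix is antisymmetric, and $\Omega^i\theta^i=\beta^i$. Differentiate the identity $G(e^{t\Omega^i}\theta,x)=G(\theta,e^{-t\Omega^i}x)$ at $t=0$ and use the rotation invariance of $u$. This yields

$$
\mathbb E\int\psi\ \beta^i\cdot\nabla_{\theta^i}K(\Theta_k,\cdot)=\mathbb E\big[\nabla_i\psi(X)\cdot\Omega^iX^i\big].
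$$

Define the drift error $D^i=\Omega^iX^i+\nabla_iH(X)$. The Laplacian and drift terms add up to $-I+\sum_i\mathbb E[\nabla_i\psi(X)\cdot D^i]$. By Young's inequality,

$$
\mathscr F^M(\rho_{k+1})-\mathscr F^M(\rho_k)\le\gamma\Big(-\frac I2+\frac12\sum_i\mathbb E|D^i|^2+\frac{CM^4\varepsilon}{\tau^4}\Big).
\tag{20}
$$

### B.3 The Drift Error

Fix $i\le M$. Since $\|s_\theta\|=1$, we have

$$
H(x)=\Big\langle s_{x^i},\ \frac1M\sum_{j\le M,\,j\ne i}s_{x^j}-f^\circ\Big\rangle+(\text{terms not involving }x^i).
\tag{21}
$$

By Lemma 2, almost everywhere,

$$
\nabla_iH(x)=\frac1M\sum_{j\le M,\,j\ne i}B_\infty s_{x^j}(x^i)-B_\infty f^\circ(x^i),\qquad|\nabla_iH|\le C .
$$

Put $Y_j=B_Rh_{\theta^j}(\theta^i)$. Then $|Y_j|\le C$, and $Y_i=0$ by symmetry. So $\beta^i=B_Rf^\circ(\theta^i)-\frac1N\sum_{j\ne i}Y_j$.

We first replace this average by $\frac1M\sum_{j\le M,\,j\ne i}Y_j$. The difference is $\sum_{j\ne i}c_jY_j$, with $c_j=\mathbf 1_{\{j\le M\}}/M-1/N$. The family $(Y_j)_{j\ne i}$ is exchangeable, so

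$$
\mathbb E\Big|\sum_{j\ne i}c_jY_j\Big|^2\le C\sum_{j\ne i}c_j^2+C\Big(\sum_{j\ne i}c_j\Big)^2\le\frac{C\,\mathbf 1_{\{M<N\}}}M .
$$

Next we pass from $\Theta$ to $X$ and from $B_R$ to $B_\infty$. Let $\varrho_{ij}=|\theta^i-X^i|+|\theta^j-X^j|+1/R$. By (15) and (16), $\mathbb E\varrho_{ij}\le C\tau$. We also have $|\Omega^iX^i-\beta^i|\le C|X^i-\theta^i|$. Lemma 2 and the inequality $\min\{1,t\}^2\le\sqrt t$ now give

$$
\mathbb E|D^i|^2\le\frac{C\,\mathbf 1_{\{M<N\}}}M+C\tau+\frac CM\sum_{j\le M,\,j\ne i}\mathbb E\sqrt{\frac{\varrho_{ij}}{|X^i\wedge X^j|}} .
\tag{22}
$$

The last term is controlled by the dissipation itself. As a function of $x^i$, the quantity $\varsigma=|x^i\wedge x^j|$ satisfies

$$
|\nabla_i\varsigma|\le1,\qquad\Delta_i\varsigma=\frac{d-2}{\varsigma}-(d-1)\varsigma .
$$

The second identity holds in the sense of distributions, since the bounded field $\nabla_i\varsigma$ has vanishing flux through small spheres around $\pm x^j$. Integrate it against $\rho_k$ and use $\lambda\nabla_i\log\rho_k=\nabla_i\psi-\nabla_iH$. This gives

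$$
(d-2)\,\mathbb E\frac1{|X^i\wedge X^j|}\le d-1+\mathbb E|\nabla_i\log\rho_k(X)|\le\frac{C(1+I_i)}\lambda .
$$

By Cauchy–Schwarz, and since $\lambda\le1$, each expectation in the last sum of (22) is at most $C\sqrt\tau(1+I_i)/\lambda$. Summing over $i$,

$$
\sum_i\mathbb E|D^i|^2\le C\,\mathbf 1_{\{M<N\}}+\frac{C\sqrt\tau}\lambda(M+I).
\tag{23}
$$

### B.4 Combining the Estimates

For large $C_2$, the coefficient of $I$ in (23) is at most $\frac12$. Substituting into (20) and dividing by $M$ gives

$$
\mathcal G_{k+1}-\mathcal G_k\le-\frac{\gamma I}{4M}+C\gamma\Upsilon .
$$

By Lemma 3, $I\ge2\lambda\alpha M(\mathcal G_k-2/M)$. This proves the theorem. ∎

## C Proofs of Theorem 3 and Corollary 1

**Proof of Theorem 3.** Take

$$
q=20/p,\qquad M=\min\{N,\lceil Q\rceil\},\qquad\tau=Q^{-4}.
$$

The constants $C$ below do not depend on $C_0$. Since $Q\ge C_0/\lambda$, the hypotheses of Theorem 2 hold for large $C_0$. Each term of $\Upsilon$ is at most $C/Q$. For the third term, this follows from $M^3\tau^{-4}\le8Q^{19}$ and (7).

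By (19), $\mathcal G_{k_0}\le C\log Q$. Iterate Theorem 2 and use $2/M\le2/N+2/Q$. For large $C_0$,

$$
\mathcal G_k\le C\log Q\cdot e^{-\lambda\alpha\gamma(k-k_0)/2}+\frac2N+\frac C{\lambda\alpha Q}\le\mathcal E_k-\frac\delta2 .
\tag{24}
$$

Expand the quadratic functional $F$ around $\mu^*$ and use $\mu^*=p_{\mu^*}$. This gives the identity

$$
\mathcal G_k=\frac12\mathbb E\|f_{X_k}-f_{\mu^*}\|^2+\frac\lambda M\mathrm{KL}\big(\rho_k\,|\,\mu^{*\otimes M}\big).
\tag{25}
$$

It remains to return to the full network. The function $f_k$ is the average of its subnetworks of size $M$. Hence, for any $f$ with $|f|\le A$, exchangeability and Jensen's inequality give

$$
\mathbb E\|f_k-f\|^2\le\mathbb E\Big\|\frac1M\sum_{i\le M}h_{\theta^i_k}-f\Big\|^2\le\mathbb E\|f_{X_k}-f\|^2+C\tau .
$$

The last step uses Lemma 2(c) and (16). For large $C_0$, the term $C\tau$ is at most $\delta/2$. Taking $f=f^\circ$ and using $\int\rho_k\log\rho_k\ge0$ and (24) proves the first bound in (8). Taking $f=f_{\mu^*}$ and using (25) proves the second.

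For (9), let $Z(x)=\frac1M\sum_ig(x^i)-\int g\,\mathrm d\mu^*$. The same two steps bound the left side of (9) by $\mathbb EZ(X_k)^2+C\tau$. Under $\mu^{*\otimes M}$, Hoeffding's lemma shows that $Z$ is sub-Gaussian with variance proxy $1/M$. So $\int e^{MZ^2/4}\,\mathrm d\mu^{*\otimes M}\le\sqrt2$. The Donsker–Varadhan inequality and (25) give

$$
\mathbb EZ(X_k)^2\le\frac4M\Big(\mathrm{KL}(\rho_k\,|\,\mu^{*\otimes M})+\frac12\Big)\le\frac{4\mathcal G_k}\lambda+\frac2M .
$$

Since $2/M+C\tau\le\mathcal E_k$, inequality (9) follows. ∎

**Proof of Corollary 1.** The logistic density $\varphi/2$ is a scale mixture of centered Gaussians (Andrews and Mallows, 1974). Let $S$ be the mixing scale, and let $\xi\sim N(0,I_d)$ be independent of it. For $z\in\mathbb S$,

$$
\tanh(w\cdot z)=\mathbb E\operatorname{sign}\big((w+S\xi)\cdot z\big).
$$

Thus every tanh network is of the form $f_\mu$, and $\min F\le\mathcal R^*$.

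Smooth a minimizer of $F$ by the kernel $G$ with $\tau=\lambda$. By (16) and $\|s_\theta-s_x\|_{L^1}\le C|\theta-x|$,

$$
\mathscr F(\mu^*)\le\mathcal R^*+C\lambda\log(2/\lambda).
$$

Choose $\lambda\asymp\epsilon/\log(1/\epsilon)$ so that the last term is at most $\epsilon/4$. Apply Theorem 3 with $\delta=\epsilon/4$, $\eta=1$, $\sigma=Q^q$ and $R=c_d\sigma^2/\lambda$. We have $2/N\le\epsilon/4$. The exponential term of $\mathcal E_k$ is at most $\epsilon/4$ once

$$
k\ge k_0+\frac{2R^2}{\lambda\alpha}\log\frac{4C_0\log Q}\epsilon .
$$

This threshold has the stated form. ∎

## D Proofs of Proposition 1 and Theorem 4

**Proof of Proposition 1.** Let $P_3(t)=((d+2)t^3-3t)/(d-1)$ be the normalized Gegenbauer polynomial of degree three. It satisfies $|P_3|\le P_3(1)=1$ on $[-1,1]$, and $P_-:=\max_{[-1,0]}P_3<1$. Fix $e\in\mathbb S$ and take $f^\circ(z)=-AP_3(e\cdot z)$. The Funk–Hecke formula gives

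$$
\langle f^\circ,h_\theta\rangle=A\,m_R\,P_3(e\cdot\theta),\qquad m_R=-\mathbb E\big[P_3(t)\tanh(Rt)\big],\quad t=e\cdot z .
$$

Since $\mathbb E|t|^3=2\mathbb E|t|/(d+1)$, we have $m_R\to\mathbb E|t|/(d+1)>0$ as $R\to\infty$.

Up to a change of time, the flow is $\dot\theta^i=B_R(f^\circ-f_t)(\theta^i)$. On the equator $e\cdot\theta^i=0$, the bound following (26) gives

$$
e\cdot\dot\theta^i\le-\frac{3Am_R}{d-1}+2\kappa_d ,
$$

which is negative for large $A$ and $R$. So neurons that start in the hemisphere $\{e\cdot\theta<0\}$ never leave it. In expectation, half of the neurons start there. Comparing with the single neuron $h_e$,

$$
\mathbb E\,\mathcal R(f_t)-\mathcal R(h_e)\ge\tfrac12Am_R(1-P_-)-\tfrac12 .
$$

This is at least $1$ for a large $A=A(d)$ and all large $R$. ∎

**Proof of Theorem 4.** Put $\chi=\eta\sigma$. Then $\lambda R=c_d\chi\sigma$, so $\sigma$ and $R$ are large when $C_3$ is large. One step applies the same map $\Psi(\theta)=\Pi(\theta+\zeta\varphi(R\,\theta\cdot z)z)$ to all neurons. We compute its logarithmic stretch $Y=\log|D\Psi(e_1)e_2|$ for orthonormal $e_1,e_2$.

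Let $t_j=e_j\cdot z$ and $\varphi_1=\varphi(Rt_1)$. Put

$$
c=\zeta\varphi_1,\qquad b=R\zeta\varphi'(Rt_1)\,t_2,\qquad x=e_1+cz,\qquad v=e_2+bz .
$$

Then

$$
e^{2Y}=\frac{|v|^2}{|x|^2}-\frac{(v\cdot x)^2}{|x|^4},\qquad|v|^2=1+2bt_2+b^2,\qquad|x|^2=1+2ct_1+c^2,
$$

and $v\cdot x=ct_2+bt_1+bc$. We have $|b|\le4\chi\varphi_1$, $|c|\le2\chi\varphi_1/R$ and $t_1^2\varphi_1\le R^{-2}$. Hence $c^2+(v\cdot x)^2\le C\chi^2\varphi_1/R^2$, and

$$
Y=bt_2-ct_1+\tfrac12b^2(1-2t_2^2)+O\big(\chi^2\varphi_1(\chi+R^{-2})\big).
$$

Since $|\mathbb E_k[R\zeta\mid z]|\le\chi/\sigma$ and $\mathbb E\varphi_1\le C/R$, the linear terms have mean $O(\chi/(\sigma R))$. For the quadratic term we use (11) and

$$
\mathbb E\big[t_2^2-2t_2^4\mid t_1\big]=\frac1{d-1}-\frac6{d^2-1}+O(t_1^2)=\frac{d-5}{d^2-1}+O(t_1^2).
$$

It follows that, uniformly over the state of the network,

$$
\mathbb E_kY=\frac{\chi^2}R\Big(\frac{\kappa_d(d-5)}{2(d^2-1)}\int_{\mathbb R}(\varphi')^2+O\Big(\chi+\frac1{\lambda R}\Big)\Big),\qquad\mathbb E_kY^2\le\frac{C\chi^2}R .
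$$

The sign changes when the sphere has dimension four. This is the known threshold for isotropic gradient flows (Le Jan, 1985; Baxendale and Harris, 1986).

For $d=4$ and large $C_3$, we get $|Y|\le1$ and $\mathbb E_kY\le-\chi^2/(CR)$. So, for a small universal $p'>0$,

$$
\mathbb E_ke^{p'Y}\le1+p'\,\mathbb E_kY+p'^2\,\mathbb E_kY^2\le1-\frac{\chi^2}{C'R}.
$$

For fixed $(\eta,\sigma,R)$, the maps $\Psi$ have uniformly bounded second derivatives. Their difference quotients therefore converge uniformly to their derivatives. Hence there is $r_0\le1/(8R)$, independent of $N$, such that $|\theta^i_k-\theta^j_k|^{p'}$ is a supermartingale until the distance first exceeds $r_0$.

Choose $r$ with $(r/r_0)^{p'}\le\frac1{16}$. By the maximal inequality, each pair stays within distance $r_0$ forever with probability at least $\frac{15}{16}$. On that event,

$$
\langle h_{\theta^i_k},h_{\theta^j_k}\rangle\ge\|h_{\theta^i_k}\|^2-Rr_0\ge1-\frac CR-\frac18\ge\frac34 .
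$$

Off that event the inner product is at least $-1$, so its expectation is at least $\frac12$. Averaging over $i,j$ gives $\mathbb E\,\mathcal R(f_k)=\frac12\mathbb E\|f_k\|^2\ge\frac14$. ∎

## E Auxiliary Lemmas

For a bounded function $g$ on $\mathbb S$ and $R\ge1$, define

$$
B_Rg(\theta)=\nabla_\theta\langle g,h_\theta\rangle=\mathbb E\big[g(z)\,R\,\varphi(R\,\theta\cdot z)\,P_\theta z\big].
$$

Let $v$ be uniform on the equator $\mathbb S\cap\theta^\perp$. Let $T$ be independent of $v$, with density $\frac R2\varphi(Rt)$ on $\mathbb R$, so that $\mathbb E|T|\le C/R$. Conditioning on $\theta\cdot z$ gives

$$
B_Rg(\theta)=2\kappa_d\,\mathbb E\Big[\mathbf 1_{\{|T|<1\}}(1-T^2)^{(d-2)/2}\,g\big(T\theta+\sqrt{1-T^2}\,v\big)\,v\Big].
\tag{26}
$$

We put $B_\infty g(\theta)=2\kappa_d\,\mathbb E[g(v)v]$. Both $B_Rg$ and $B_\infty g$ are bounded by $2\kappa_d\sup|g|$.

### E.1 Moments of One Update

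**Lemma 1.** *Under Assumption 1, if $R\ge\sigma$, then for all $i,j$,*

$$
P_{\theta^i}\mathbb E_kU^i=\gamma B_R(f^\circ-f_k)(\theta^i),\qquad\mathbb E_k\big[U^iU^{i\top}\big]=2\lambda\gamma\big(P_{\theta^i}+O(1/\sigma)\big),
$$

$$
\mathbb E_k\big[|U^i||U^j|\big]\le C\gamma\min\Big\{1,\frac1{R\omega^{ij}_k}\Big\},\qquad\mathbb E_k|U^i|^3\le C\gamma a .
$$

*For $i=j$, the minimum is read as $1$.*

*Proof.* The first identity follows from (10) and $\gamma=\eta/R^2$. Since $\int_{\mathbb R}\varphi^2=4/3$,

$$
\begin{aligned}
\mathbb E\big[\varphi(R\,\theta\cdot z)^2zz^\top\big]&=\int_{-1}^1\varphi(Rt)^2\Big(t^2\theta\theta^\top+\frac{1-t^2}{d-1}P_\theta\Big)\kappa_d(1-t^2)^{\frac{d-3}2}\mathrm dt\\
&=\frac{2c_d}R\big(P_\theta+O(1/R)\big).
\end{aligned}
$$

Together with (11) and $c_da^2/R=\lambda\gamma$, this gives the second identity.

Let $\varphi_i=\varphi(R\,\theta^i\cdot z)$. Then $\varphi_i\le1$ and $\mathbb E\varphi_i\le C/R$. By (12), the pair $(\theta^i\cdot z,\theta^j\cdot z)$ has density at most $C/\omega^{ij}_k$. Hence $\mathbb E[\varphi_i\varphi_j]\le C/(R^2\omega^{ij}_k)$. The two inequalities now follow from $|U^i|\le2a\varphi_i$. ∎

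### E.2 Comparison with Threshold Neurons

**Lemma 2.** *Let $\theta,x,\theta',x'\in\mathbb S$ with $x'\ne\pm x$, and put $\varrho=|\theta-x|+|\theta'-x'|+1/R$. Then:*

- *(a) $|B_Rf^\circ(\theta)-B_\infty f^\circ(x)|\le C(|\theta-x|+1/R)$.*
- *(b) $|B_Rh_{\theta'}(\theta)-B_\infty s_{x'}(x)|\le C\min\{1,\ \varrho/|x\wedge x'|\}$.*
- *(c) $\|h_\theta-s_x\|_{L^1(u)}\le C(|\theta-x|+1/R)$.*
- *(d) For $g=f^\circ$ or $g=s_{x'}$, the function $x\mapsto\langle g,s_x\rangle$ is $C$-Lipschitz, with gradient $B_\infty g$ almost everywhere.*

*Proof.* Let $O$ be a rotation with $Ox=\theta$ and $\|O-I\|_{\mathrm{op}}=|\theta-x|$. Let $\tilde v$ be uniform on $\mathbb S\cap x^\perp$, and use $v=O\tilde v$ in (26). The weight in (26) differs from $1$ by at most $C|T|$. On $\{|T|<1\}$, the point $z=T\theta+\sqrt{1-T^2}\,v$ satisfies

$$
|z-\tilde v|\le2|T|+|\theta-x| .
$$

Since $f^\circ$ is bounded and Lipschitz, this proves (a).

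For (b), let $T'$ be an independent copy of $T$. Then $h_{\theta'}(z)=\mathbb E_{T'}\operatorname{sign}(\theta'\cdot z-T')$. This sign can differ from $\operatorname{sign}(x'\cdot\tilde v)$ only if

$$
|x'\cdot\tilde v|\le|\theta-x|+|\theta'-x'|+2|T|+|T'| .
$$

The right side is independent of $\tilde v$ and has mean at most $C\varrho$. Because $d\ge4$, the variable $x'\cdot\tilde v$ has density at most $C/|x\wedge x'|$. This proves (b).

For (c), use the same representation of $h_\theta$. The two signs can differ only if $|x\cdot z|\le|\theta-x|+|T'|$, and $x\cdot z$ has a bounded density.

For (d), let $R\to\infty$. By (c), the functions $\langle f^\circ,h_x\rangle$ and $\langle h_{x'},h_x\rangle$ converge uniformly in $x$ to $\langle f^\circ,s_x\rangle$ and $\langle s_{x'},s_x\rangle$. Their gradients are uniformly bounded, and they converge almost everywhere by (a) and (b). ∎

### E.3 A Log-Sobolev Inequality with Defect

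**Lemma 3.** *For every smooth positive density $\rho$ on $\mathbb S^M$,*

$$
\int\big|\nabla(H+\lambda\log\rho)\big|^2\rho\ \ge\ 2\lambda\alpha\big(\mathscr F^M(\rho)-M\mathscr F(\mu^*)-2\big).
$$

*Proof.* Let $\rho_i$ and $\pi_i$ be the conditional laws of $x^i$ given the other coordinates, under $\rho$ and under the density proportional to $e^{-H/\lambda}$. By (21) and $f_u=0$, we have $\pi_i=p_\mu$ with $\mu=\frac1M\big(u+\sum_{j\ne i}\delta_{x^j}\big)$. By (6), the left side of the lemma is therefore at least

$$
2\lambda\alpha\sum_i\lambda\,\mathbb E_\rho\mathrm{KL}(\rho_i\,|\,\pi_i).
$$

The measure $\pi_i$ minimizes $J_i(\nu)=\int H\,\nu(\mathrm dx^i)+\lambda\mathrm{KL}(\nu|u)$. Hence

$$
\lambda\mathrm{KL}(\rho_i\,|\,\pi_i)=J_i(\rho_i)-J_i(\pi_i)\ge J_i(\rho_i)-J_i(\mu^*).
$$

We bound the energy and entropy parts of this difference separately.

Replacing $x^i$ by $\theta$ changes $H$ by

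$$
\langle f_x-f^\circ,\ s_\theta-s_{x^i}\rangle+\frac1{2M}\|s_\theta-s_{x^i}\|^2 .
$$

Average over $\theta\sim\mu^*$ and sum over $i$. By convexity of $\mathcal R$, the result is at most

$$
M\langle f_x-f^\circ,\ f_{\mu^*}-f_x\rangle+2\le MF(\mu^*)-H(x)+2 .
$$

For the entropy, the chain rule and the convexity of relative entropy give $\sum_i\mathbb E_\rho\mathrm{KL}(\rho_i|u)\ge\int\rho\log\rho$.

Adding the two bounds yields

$$
\sum_i\mathbb E_\rho\big[J_i(\rho_i)-J_i(\mu^*)\big]\ge\mathscr F^M(\rho)-M\mathscr F(\mu^*)-2 ,
$$

which proves the lemma. ∎
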